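\documentclass[letterpaper]{article}
\usepackage{natbib,times,amsmath,amssymb,amsthm}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\C}{\mathcal C}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Bavg}{B_{\rm avg}}
\newcommand{\Brms}{B_{\rm rms}}
\newcommand{\ETD}{ETD($\lambda$, $\beta$)}
\newcommand{\ETDO}{ETD($0$, $\beta$)}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Emphatic Temporal Difference Learning Below the Contraction Threshold: A Relative-Entropy Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized emphatic TD weights its updates by a trace with a free decay rate $\beta$. Its known bias bound for arbitrary policies requires $\beta>\gamma^2$, where $\gamma$ is the discount factor, but a finite variance may require a much smaller $\beta$. We ask what such a short trace achieves. For state aggregation, monotone regression and Lipschitz regression, we show that at every $\beta\in(0,1)$ the bias is governed by the binary relative entropy $\kl(\gamma\|\beta)$. The bound holds for all behavior and target policies. It is tight up to a universal constant for all $\gamma\ge1/2$, and its constant is exact as $\gamma\to1$. In particular, a trace with a memory of $M$ steps divides the classical worst-case error by order $\sqrt M$, for every $M$ up to the horizon. We also determine the smallest worst-case bias compatible with a finite-variance trace, and extend the analysis to eligibility traces.
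\end{abstract}

\section{Introduction}
In off-policy evaluation, the value function of a \emph{target policy} is estimated from data generated by a different \emph{behavior policy}. With function approximation, temporal difference (TD) methods have an asymptotic error, or \emph{bias}, that depends on how the states are weighted. Emphatic TD (ETD; \citealt{SMW,Yu}) adjusts these weights using a trace of importance-sampling ratios.

\citet{HTMM} made the decay rate $\beta$ of this trace a free parameter and proposed it as a way of trading bias for variance. They showed that the projected Bellman operator is a contraction for all policies when $\beta>\gamma^2$. They also showed that the trace has finite variance when $\beta<\alpha^{-1/2}$, where $\alpha$ measures the mismatch between the policies. For any fixed $\alpha>1$, these two ranges are disjoint once the horizon $H=1/(1-\gamma)$ is long enough. Does a trace that is too short for a contraction reduce the bias at all?

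The question is cleanest for state aggregation, where the fixed point exists for every $\beta$. Let $\omega$ be the largest variation of the value function within a cell. The classical error bound is $\omega H$ \citep{Gordon,TVR}. It holds for all weights, so it shows no benefit from emphasis.

We determine the benefit. For $\gamma\ge1/2$, and up to universal constants, the worst-case root-mean-square bias under the behavior distribution is
\[
\omega H\,\min\Big\{1,\sqrt{\kl(\gamma\|\beta)+1-\gamma}\Big\},
\]
where
\[
\kl(\gamma\|\beta)=\gamma\log\frac\gamma\beta+(1-\gamma)\log\frac{1-\gamma}{1-\beta}.
\]
For a trace of memory $M=1/(1-\beta)\le H$, this is of order $\omega H/\sqrt M$, and nothing special happens at $\beta=\gamma^2$. For fixed $\beta$ and $\gamma\to1$, the worst case is asymptotic to $\omega H\,\tau(\log\frac1\beta)$, where $\tau$ is the optimal function in Pinsker's inequality. Under a finite-variance constraint, the best attainable constant is $\tau(\frac12\log\alpha)$.

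The proof tests the fixed-point equation against an exponential of the error and tracks relative entropy in place of a Euclidean norm. It also gives pointwise bounds, and it covers every class of functions defined by constraints on differences of values. A pairwise comparison procedure then attains the same root-mean-square order with arbitrary features.

\paragraph{Related Work:} The closest result is Corollary 1 of \citet{HTMM}. It covers all linear features, but for arbitrary policies it needs $\beta>\gamma^2$. \citet{vdLKa} use a Euclidean contraction under occupancy weights to analyze fitted evaluation. Truncated and restarted traces \citep{ZW,GXL} control the variance, with guarantees that require a sufficiently long trace.

For aggregation, \citet{LB} extend the bound $\omega H$ to soft schemes and note that it ignores the numerical values of the aggregation probabilities. \citet{AJS} show that a factor of order $H$ is unavoidable in the maximum norm for general aliased off-policy data. On-policy weights are known to help. They give a root-mean-square factor $1/\sqrt{1-\gamma^2}$ \citep{Ber} and better greedy policies \citep{VR}.

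\citet{vdLKb} use the contraction of the adjoint Bellman operator in relative entropy to learn occupancy ratios. That contraction is the case $\beta=\gamma$, $\nu=d$ of our Lemma~\ref{lem:entropy}. We apply the lemma, with $\beta\ne\gamma$ allowed, to the least-squares fit of the value function itself.

\section{Preliminaries}
Consider a finite MDP with discount factor $\gamma\in(0,1)$, target policy $\pi$ and behavior policy $\mu$. We assume that $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and that $\mu$ induces an irreducible chain with stationary distribution $d$. Let $P$ and $R$ be the transition matrix and the expected rewards of $\pi$. The value function $V$ is the fixed point of $Tv=R+\gamma Pv$. Distributions are row vectors, so $\nu v$ is the mean of $v$ under $\nu$. We write $\norm v_\nu^2=\sum_s\nu(s)v(s)^2$.

With $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$, \ETDO\ gives the transition at time $t$ the weight $F_t\rho_t$, where $F_t=1+\beta\rho_{t-1}F_{t-1}$. The resulting state weights \citep{SMW,HTMM}, which we normalize to sum to one, are
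\begin{equation}\label{eq:f}
f=f_\beta=(1-\beta)\sum_{k\ge0}\beta^kdP^k,\qquad\text{so that}\qquad f=(1-\beta)d+\beta fP .
\end{equation}

A \emph{difference class} is a nonempty set of the form
\[
\C=\{v:\ v(s)-v(s')\le c(s,s')\ \text{ for all } s,s'\},\qquad c(s,s')\in(-\infty,\infty].
\]
State aggregation corresponds to $c=0$ within cells and $c=\infty$ across cells. Functions that are monotone in a partial order also form a difference class, as do functions with a given Lipschitz constant in a metric. Let $\Pi$ be the projection onto $\C$ in $\norm\cdot_f$. We study the solution of
\begin{equation}\label{eq:fp}
v^*=\Pi Tv^*
\end{equation}
and its error $\xi=v^*-V$. For aggregation, $v^*$ is the point at which the expected \ETDO\ update vanishes. In general it is the limit of fitted value iteration with regression weights $F_t\rho_t$ and unlimited data. The approximation power of the class is measured by
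\[
\omega=2\min_{u\in\C}\norm{u-V}_\infty .
\]

We use the optimal form of Pinsker's inequality \citep{Vajda,FHT}. The function
\[
L(t)=\min_{0\le p\le1-t}\kl(p+t\,\|\,p)
\]
is a convex increasing bijection from $[0,1)$ to $[0,\infty)$ with $L(t)\ge2t^2$. If two distributions have total variation distance $\frac12\norm{\sigma'-\sigma}_1=t$, then $\KL(\sigma'\|\sigma)\ge L(t)$. We write
\[
\tau=L^{-1},\qquad\text{so that}\qquad\tau(D)\le\min\{1,\sqrt{D/2}\}.
\]

\section{Bias of \ETDO\ at Every Decay Rate}
The residual of a linear projection can only be tested against linear combinations of the features. A difference class allows nonlinear tests. The next lemma is an elementary instance of complete accretivity \citep{BC}.

\begin{Lemma}\label{lem:test}
Let $v=\Pi z$, let $u\in\C$, and let $\psi:\mathbb R\to\mathbb R$ be nondecreasing. Then
\begin{equation}\label{eq:test}
\sum_sf(s)\,\psi\big(v(s)-u(s)\big)\,\big(v(s)-z(s)\big)\le0 .
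\end{equation}
Moreover, $\Pi$ is a non-expansion in the maximum norm, so \eqref{eq:fp} has a unique solution for every $\beta\in[0,1)$.
\end{Lemma}
\begin{proof}
For small $\delta>0$, the function $\delta\psi$ is 1-Lipschitz on the finitely many values of $v-u$. Put $v'=v-\delta\psi(v-u)$. Then $v'(s)-v'(s')$ lies between $v(s)-v(s')$ and $u(s)-u(s')$, so $v'\in\C$. The projection inequality $\langle z-v,v'-v\rangle_f\le0$ gives \eqref{eq:test}.

Next let $g=\Pi z_1-\Pi z_2$ and $\psi(t)=\max\{0,t-\norm{z_1-z_2}_\infty\}$. Apply \eqref{eq:test} to $z_1$ with $u=\Pi z_2$, and to $z_2$ with $u=\Pi z_1$ and the function $-\psi(-t)$. Adding the two gives
\[
0\ge\langle\psi(g),\,g-(z_1-z_2)\rangle_f\ge\norm{\psi(g)}_f^2 .
\]
Hence $g\le\norm{z_1-z_2}_\infty$, and the same holds for $-g$ by symmetry.
\end{proof}

The second lemma is the only place where the form of the emphatic weights is used.

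\begin{Lemma}\label{lem:entropy}
For $\beta\in(0,1)$ and all distributions $\nu,\sigma$,
\[
\KL\big((1-\gamma)\nu+\gamma\sigma P\,\big\|\,f\big)\le\kl(\gamma\|\beta)+(1-\gamma)\KL(\nu\|d)+\gamma\KL(\sigma\|f).
\]
\end{Lemma}
\begin{proof}
By \eqref{eq:f} and the log-sum inequality, the left side is at most
\[
(1-\gamma)\Big[\log\frac{1-\gamma}{1-\beta}+\KL(\nu\|d)\Big]+\gamma\Big[\log\frac\gamma\beta+\KL(\sigma P\|fP)\Big].
\]
By data processing, $\KL(\sigma P\|fP)\le\KL(\sigma\|f)$.
\end{proof}

The same computation for the $\chi^2$ divergence multiplies $\chi^2(\sigma\|f)$ by $\gamma^2/\beta$, which explains the threshold of \citet{HTMM}. For relative entropy the multiplier is $\gamma$ at every $\beta$, and a short trace costs only an additive term.

\begin{Theorem}\label{thm:main}
For every difference class, every $\beta\in(0,1)$ and every distribution $\nu$,
\[
|\nu(v^*-V)|\le\omega H\;\tau\Big(\kl(\gamma\|\beta)+(1-\gamma)\KL(\nu\|d)\Big).
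\]
\end{Theorem}
\begin{proof}
If $\omega=0$ then $v^*=V$, so assume $\omega>0$. Fix any
\[
D>\kl(\gamma\|\beta)+(1-\gamma)\KL(\nu\|d),
\]
and let $y>0$ be a subgradient of $L$ at $\tau(D)$. Thus
\begin{equation}\label{eq:tangent}
L(t)\ge D+y\,(t-\tau(D))\qquad\text{for all }t\in[0,1).
\end{equation}
Choose $u\in\C$ with $\norm{u-V}_\infty=\omega/2$, and put $g=v^*-u$ and $x=y/\omega$. Define the distributions
\[
\sigma(s)\propto f(s)\exp(xg(s)),\qquad\sigma'=(1-\gamma)\nu+\gamma\sigma P .
\]
Let $t$ be their total variation distance. Since $\sigma$ has full support, $t<1$.

We have $v^*-Tv^*=\xi-\gamma P\xi$. Lemma~\ref{lem:test} with an exponential $\psi$ therefore gives $\sigma\xi\le\gamma\sigma P\xi$. Since $\xi=g+(u-V)$, it follows that
\begin{equation}\label{eq:step}
(1-\gamma)\,\nu\xi\le(\sigma'-\sigma)\xi\le(\sigma'-\sigma)g+\omega t .
\end{equation}
The function $xg$ differs from $\log(\sigma/f)$ by a constant. Hence
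\begin{align*}
x\,(\sigma'-\sigma)g&=\KL(\sigma'\|f)-\KL(\sigma\|f)-\KL(\sigma'\|\sigma)\\
&\le^{(a)}D-L(t)\ \le^{(b)}\ y\,(\tau(D)-t),
\end{align*}
where (a) uses Lemma~\ref{lem:entropy} and the optimal Pinsker inequality, and (b) is \eqref{eq:tangent}. Substituting in \eqref{eq:step} gives $(1-\gamma)\nu\xi\le\omega\tau(D)$. Now let $D$ decrease to its lower limit. The bound on $-\nu\xi$ follows by replacing $R$ with $-R$ and $\C$ with the difference class $-\C$.
\end{proof}

\begin{Corollary}\label{cor:bounds}
For every state $s$,
\begin{align}
|d\xi|&\le\omega H\,\tau\big(\kl(\gamma\|\beta)\big),\label{eq:avg}\\
|\xi(s)|&\le\omega H\,\tau\big(\kl(\gamma\|\beta)+(1-\gamma)\log\tfrac1{d(s)}\big),\label{eq:point}\\
\norm\xi_d&\le\omega H\,\tau\big(\kl(\gamma\|\beta)+(1-\gamma)\log2\big).\label{eq:rms}
\end{align}
\end{Corollary}
\begin{proof}
The first two bounds take $\nu$ to be $d$ and a point mass. For the third, assume $\omega>0$ and let $D=\kl(\gamma\|\beta)+(1-\gamma)\log2$. Take $y$ as in \eqref{eq:tangent} and $x=y/\omega$. Theorem~\ref{thm:main} and \eqref{eq:tangent} give, for all $\nu$,
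\[
\pm x\,\nu\xi-\KL(\nu\|d)\le x\omega H\tau(D)-\log2 .
\]
The maximum of the left side over $\nu$ is $\log\sum_sd(s)\exp(\pm x\xi(s))$. Since $\cosh\sqrt{\cdot}$ is convex,
\[
\tfrac12\exp(x\norm\xi_d)\le\cosh(x\norm\xi_d)\le\sum_sd(s)\cosh(x\xi(s))\le\tfrac12\exp\big(x\omega H\tau(D)\big).\qedhere
\]
\end{proof}

Since $\tau<1$, the pointwise bound \eqref{eq:point} improves on $\omega H$ at every state and every $\beta>0$.

\begin{Remark}\label{rem:td}
For standard TD, where $\beta=0$ and $f=d$, Theorem~\ref{thm:main} and Corollary~\ref{cor:bounds} hold with $\kl(\gamma\|\beta)$ replaced by $\gamma\Delta$, where $\Delta=\max_s\KL(\pi(\cdot|s)\|\mu(\cdot|s))$. Indeed, $d$ is stationary for $\mu$, so the chain rule and data processing give $\KL(\sigma P\|d)\le\KL(\sigma\|d)+\Delta$. Together with convexity, this replaces Lemma~\ref{lem:entropy}. Emphasis thus exchanges a divergence between the two policies for a divergence between the two rates. In the on-policy case we obtain the pointwise bound $|\xi(s)|\le\omega\sqrt{\frac H2\log\frac1{d(s)}}$.
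\end{Remark}

\subsection{Tightness}
All of our lower bounds come from an agent that remembers one action too few.

\begin{Example}[Delay line]\label{ex:delay}
The state $(b_1,\dots,b_n)\in\{0,1\}^n$ lists the last $n$ actions, and action $a\in\{0,1\}$ leads to $(a,b_1,\dots,b_{n-1})$. The behavior policy plays 1 with probability $p$ and the target policy with probability $q$, where $0<p\le q<1$. The cell of a state is $z=(b_1,\dots,b_{n-1})$. Let $V=b_n$ and $R=V-\gamma PV$, so that $\omega=1$.

Every function in the range of $P$ is constant on cells. Hence \eqref{eq:fp} becomes
\begin{equation}\label{eq:xi}
\xi=(\Pi V-V)+\gamma P\xi .
\end{equation}
Under $dP^k$ the bits are independent. The first $\min\{k,n\}$ of them have mean $q$, and the others have mean $p$. Let $Q_k$ be the law of the cell under $dP^k$, put $Q=Q_{n-1}$, and define
\[
X_\beta=\beta^nQ,\qquad Y_\beta=(1-\beta)\sum_{k<n}\beta^kQ_k,\qquad h_\beta=\frac{X_\beta}{X_\beta+Y_\beta}.
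\]
Under $f_\beta$ the cell has law $X_\beta+Y_\beta$, and $\Pi V=p+(q-p)h_\beta$. By \eqref{eq:xi}, we have $(1-\gamma)d\xi=f_\gamma(\Pi V-V)$. That is,
\begin{equation}\label{eq:exact}
\frac{d\xi}{\omega H}=(q-p)\sum_z\big(X_\gamma(z)+Y_\gamma(z)\big)\big(h_\beta(z)-h_\gamma(z)\big).
\end{equation}
Note that $h_0=0$, and that $h_\beta$ increases with $\beta$ because
\begin{equation}\label{eq:odds}
\frac{Y_\beta}{X_\beta}=\frac{1-\beta}\beta\sum_{k<n}\beta^{-(n-1-k)}\frac{Q_k}Q .
\end{equation}
\end{Example}

Let $\Bavg(\gamma,\beta)$ and $\Brms(\gamma,\beta)$ be the suprema of $|d\xi|/(\omega H)$ and $\norm\xi_d/(\omega H)$ over all MDPs, policies and state aggregations with $\omega>0$. We write $\asymp$ for equality up to universal constant factors.

\begin{Theorem}\label{thm:tight}
(a) For every $\beta\in(0,1)$,
\[
\lim_{\gamma\to1}\Bavg(\gamma,\beta)=\lim_{\gamma\to1}\Brms(\gamma,\beta)=\tau\big(\log\tfrac1\beta\big).
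\]
(b) Uniformly over $\gamma\in[\frac12,1)$ and $\beta\in(0,1)$,
\[
\Bavg\asymp\min\big\{1,\sqrt{\kl(\gamma\|\beta)}\big\},\qquad\Brms\asymp\min\big\{1,\sqrt{\kl(\gamma\|\beta)+1-\gamma}\big\}.
\]
\end{Theorem}
\begin{proof}
Corollary~\ref{cor:bounds} gives all the upper bounds, and $\Bavg\le\Brms$. For the lower bound in (a), fix $0<t<\tau(\log\frac1\beta)$. Take Example~\ref{ex:delay} with $q-p=t$ and $\kl(q\|p)<\log\frac1\beta$. As $\gamma\to1$ with $n$ fixed, $X_\gamma\to Q$ and $Y_\gamma\to0$. So the absolute value of \eqref{eq:exact} tends to $t\sum_zQ(z)(1-h_\beta(z))$. Moreover,
\[
h_\beta(z)\le\frac{\beta^n}{1-\beta}\,\frac{Q(z)}{Q_0(z)} .
\]
Under $Q$, the law of large numbers gives $\frac1n\log(Q/Q_0)\to\kl(q\|p)$ in probability. Hence $h_\beta\to0$ in probability as $n\to\infty$, and $\liminf_{\gamma\to1}\Bavg\ge t$. The lower bounds in (b) are proved in Appendix~\ref{app:lower}.
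\end{proof}

In terms of the memory $M=1/(1-\beta)$, part (b) says that the worst-case value of $\norm\xi_d$ is of order
\[
\frac{\omega H}{\sqrt M}\quad\text{if }M\le H,\qquad\omega\min\Big\{H,\sqrt{H\big(1+\log\tfrac MH\big)}\Big\}\quad\text{if }M\ge H .
\]
Measured under $d$, the worst-case bias is therefore not monotone in $\beta$. Its order is smallest when the memory is comparable to the horizon.

\begin{Remark}
The lower bounds apply to every method that uses only the $F_t\rho_t$-weighted law of (cell, reward, next cell) and is exact when $\omega=0$. The argument is the aliasing argument of \citet{AJS}. In Example~\ref{ex:delay}, collapse each cell to a single state, and draw its reward from the law of $R$ in that cell under $f$. The weighted law is unchanged, $\omega$ becomes zero, and the value function becomes $v^*$. The method must therefore return $v^*$ in both problems.
\end{Remark}

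\subsection{Arbitrary Features}
A general linear span is not a difference class, and its TD fixed point can be arbitrarily inaccurate \citep{Kolter}. The order of \eqref{eq:rms} can still be attained by comparing candidates in pairs, following the tournament of \citet{XJ}.

Let $\mathcal U$ be any nonempty set of functions. For $u,u'\in\mathcal U$, let $v_{u,u'}$ solve \eqref{eq:fp} for the difference class with
\[
c(s,s')=\max\{u(s)-u(s'),\,u'(s)-u'(s')\}.
\]
This class consists of the functions $u+\psi(u'-u)$ with $\psi$ nondecreasing and 1-Lipschitz, so only one-dimensional regression is involved. Define the score $J(u)=\sup_{u'\in\mathcal U}\norm{u-v_{u,u'}}_d$.

\begin{Corollary}
If $\hat u\in\mathcal U$ satisfies $J(\hat u)\le\inf J+\zeta$, then
\[
\norm{\hat u-V}_d\le\Big(1+4H\,\tau\big(\kl(\gamma\|\beta)+(1-\gamma)\log2\big)\Big)\inf_{u\in\mathcal U}\norm{u-V}_\infty+\zeta .
\]
\end{Corollary}
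\begin{proof}
Fix $u\in\mathcal U$ and put $\varepsilon=\norm{u-V}_\infty$. Let $E$ be the right side of \eqref{eq:rms} with $\omega=2\varepsilon$. The class of each pair $u,u'$ contains $u$, so $\norm{v_{u,u'}-V}_d\le E$ for all $u'$. Thus $J(u)\le\varepsilon+E$. Since $v_{\hat u,u}=v_{u,\hat u}$, we get $\norm{\hat u-V}_d\le J(\hat u)+E\le\varepsilon+2E+\zeta$.
\end{proof}

\subsection{Numerical Illustration}
The table evaluates Corollary~\ref{cor:bounds} at $\gamma=0.99$, in units of $\omega$, using $\tau(D)\le\sqrt{D/2}$ and rounding up.
\begin{center}
\begin{tabular}{l|ccccc}
$\beta$&0.5&0.9&0.97&0.99&0.999\\\hline
bound on $|d\xi|$&56.5&18.9&6.8&0&8.4\\
bound on $\norm\xi_d$&56.8&19.8&9.0&5.9&10.3
\end{tabular}
\end{center}
The classical bound is 100 in every column. The first three columns lie below $\gamma^2$. At $\beta=\gamma$, Corollary 1 of \citet{HTMM}, taken uniformly over policies and expressed through $\omega$, bounds $\norm\xi_d$ by about 50.

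\section{The Bias-Variance Trade-Off}
The mismatch matrix of \citet{HTMM} is
\[
\tilde P(s,s')=\sum_a\Pr(s'|s,a)\,\frac{\pi(a|s)^2}{\mu(a|s)} .
\]
Let $\alpha$ be its spectral radius. By their Proposition 1, the stationary trace has finite variance if $\beta^2\alpha<1$. The condition is also necessary, since $\mathbb EF_t^2\ge\sum_k\beta^{2k}d\tilde P^k\mathbf 1$ and $d>0$.

Fix a mismatch level $A>1$ and put $\beta_A=A^{-1/2}$. The rates that guarantee a finite variance whenever $\alpha\le A$ are exactly those with $\beta<\beta_A$. Define
\[
B^*(\gamma,A)=\inf_{0\le\beta<\beta_A}\ \sup\ \frac{|d\xi|}{\omega H},
\]
where the supremum is over aggregation problems with $\alpha\le A$ and $\omega>0$.

\begin{Theorem}\label{thm:trade}
We have
\[
\lim_{\gamma\to1}B^*(\gamma,A)=\tau\big(\tfrac12\log A\big),
\]
and the limit is unchanged if the constraint $\alpha\le A$ is strengthened to $\norm{\tilde P}_\infty\le A$. Under the constraint $\alpha\le A$, uniformly over $\gamma\ge\frac12$ and $A>1$,
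\[
B^*(\gamma,A)\asymp\min\Big\{1,\sqrt{\kl\big(\gamma\,\|\min\{\gamma,\beta_A\}\big)}\Big\}.
\]
\end{Theorem}
\begin{proof}
The upper bounds follow from \eqref{eq:avg} by letting $\beta$ increase to $\min\{\gamma,\beta_A\}$.

For the lower bound on the limit, fix $0<t<\tau(\frac12\log A)$. Take Example~\ref{ex:delay} with the pair $(p,q)$ that attains $L(t)$. By Lemma~\ref{lem:pair} in Appendix~\ref{app:pair}, it satisfies
\[
\alpha=\norm{\tilde P}_\infty<\exp(2L(t))<A .
\]
For $\beta<\beta_A<\gamma$, monotonicity of $h_\beta$ shows that the absolute value of \eqref{eq:exact} is at least its value at $\beta_A$. The proof of Theorem~\ref{thm:tight}(a), applied at $\beta_A$, now gives $\liminf_{\gamma\to1}B^*\ge t$ under either constraint.

For the last claim, we show that the constraint $\alpha\le A$ does not change $\Bavg(\gamma,\beta)$. Given any aggregation problem, make two copies of its state space, with rewards and cells that ignore the copy. There are two actions. \emph{Follow} moves according to $P$ into copy 1, and \emph{reset} draws a state from $d$ in copy 0. The target policy always follows. The behavior policy follows with probability $\delta$ in copy 0 and with probability $1/A$ in copy 1. Unreachable states are discarded.

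The new mismatch matrix has zero columns on copy 0 and row sums $A$ on copy 1, so $\alpha=A$. The value function and $\omega$ are unchanged. The fixed point is that of the original problem, with $d$ replaced by the marginal of the new stationary distribution. Copy 1 has stationary mass $\delta/(\delta+1-1/A)$, and the conditional law on copy 0 is $d$. So this marginal tends to $d$ as $\delta\to0$, and by continuity the bias tends to the original bias.

The claim now follows from Theorem~\ref{thm:tight}(b), since $\kl(\gamma\|\beta)$ decreases in $\beta$ on $(0,\gamma]$. The remaining case $\beta=0$ is covered by \eqref{eq:exact} with $n=1$ and $q-p\to1$, which gives $\Bavg(\gamma,0)\ge\gamma$.
\end{proof}

The two constraints compare differently with standard TD as $\gamma\to1$. Under $\alpha\le A$, the proof shows that TD can suffer the full bias $\omega H$. A finite-variance trace reduces this to at most $\frac12\omega H\sqrt{\log A}$, an arbitrarily large gain for $A$ near 1. Under $\norm{\tilde P}_\infty\le A$, Jensen's inequality gives $\Delta\le\log A$, so by Remark~\ref{rem:td} TD already achieves the constant $\tau(\log A)$. By concavity this is at most twice $\tau(\frac12\log A)$. In the worst case, finite-variance emphasis thus brings a large gain only when the mismatch at some states far exceeds its long-run rate.

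\section{Bias of \ETD}
For $\lambda\in[0,1)$ and $x\in(0,1)$, define a distribution $w(x)$ on the nonnegative integers by
\[
w_0(x)=\frac{1-x}{1-\lambda x},\qquad w_j(x)=(1-\lambda)\lambda^{j-1}x^j\quad(j\ge1).
\]
In the notation of \citet{HTMM}, $P^{\lambda,x}=\sum_{j\ge1}w_j(x)P^j$, and the Bellman operator is $T^{(\lambda)}v=V+P^{\lambda,\gamma}(v-V)$. The normalized weights of \ETD\ are
\[
m_\beta=w_0(\beta)\,d\,(I-P^{\lambda,\beta})^{-1}=w_0(\beta)\Big(d+(1-\lambda)\sum_{k\ge1}\beta^kdP^k\Big).
\]
In this section $\Pi$ projects in $\norm\cdot_{m_\beta}$ and $v^*=\Pi T^{(\lambda)}v^*$. Lemma~\ref{lem:test} holds for any positive weights, so $v^*$ exists and is unique. Put
\[
D_\lambda=\KL\big(w(\gamma)\|w(\beta)\big)=w_0(\gamma)\log\frac{w_0(\gamma)}{w_0(\beta)}+\frac{\gamma(1-\lambda)}{(1-\gamma\lambda)^2}\log\frac\gamma\beta .
\]

\begin{Theorem}\label{thm:lambda}
For every difference class, every $\beta\in(0,1)$ and every distribution $\nu$,
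\[
|\nu(v^*-V)|\le\omega H\,(1-\gamma\lambda)\;\tau\big(D_\lambda+w_0(\gamma)\KL(\nu\|d)\big).
\]
As $\gamma\to1$, the lower and upper limits of the worst-case value of $|d\xi|/(\omega H)$ both lie in $[0.3\,U,\,U]$, where
\[
U=(1-\lambda)\,\tau\Big(\frac{\log(1/\beta)}{1-\lambda}\Big)\le\sqrt{\tfrac12(1-\lambda)\log\tfrac1\beta}\,.
\]
\end{Theorem}
\begin{proof}
Write $m=m_\beta$, so that $m=w_0(\beta)d+\sum_{j\ge1}w_j(\beta)mP^j$. For a distribution $\sigma$, let $\sigma'=w_0(\gamma)\nu+\sum_{j\ge1}w_j(\gamma)\sigma P^j$. The log-sum inequality and data processing give
\[
\KL(\sigma'\|m)\le D_\lambda+w_0(\gamma)\KL(\nu\|d)+(1-w_0(\gamma))\KL(\sigma\|m).
\]
For $\sigma\propto m\exp(xg)$, Lemma~\ref{lem:test} gives $\sigma\xi\le\sigma P^{\lambda,\gamma}\xi$. Hence \eqref{eq:step} holds with $w_0(\gamma)$ in place of $1-\gamma$. The rest of the proof of Theorem~\ref{thm:main} applies with the last display in place of Lemma~\ref{lem:entropy}, and $1/w_0(\gamma)=H(1-\gamma\lambda)$.

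The upper limit follows since $D_\lambda\to\log(1/\beta)/(1-\lambda)$. The lower limit is proved in Appendix~\ref{app:lambda}.
\end{proof}

Since $\tau(D)\asymp\min\{1,\sqrt D\}$, emphasis improves the order of the long-horizon bias exactly when its memory $1/(1-\beta)$ is large compared with the memory $1/(1-\lambda)$ of the eligibility trace.

\section{Conclusion}
For difference classes, an emphatic trace reduces the worst-case bias long before it guarantees a Euclidean contraction. The reduction is determined by $\kl(\gamma\|\beta)$, and Pinsker's inequality gives its exact long-horizon constant. Combined with the variance condition of \citet{HTMM}, this determines the smallest worst-case bias of a finite-variance trace.

Our results concern fixed points, and they measure approximation power in the maximum norm. We leave open the finite-sample behavior, an efficient version of the pairwise procedure for linear features, and the exact constant for $\lambda>0$.

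\appendix
\section{Lower Bounds in Theorem \ref{thm:tight}(b)}\label{app:lower}
Use Example~\ref{ex:delay} with
\[
n=\Big\lfloor\frac1{1-\min\{\beta,\gamma\}}\Big\rfloor,\qquad p=\frac{1-t}2,\qquad q=\frac{1+t}2,
\]
where $t\le\frac13$ is chosen below. Since $n\le H$ and $\gamma\ge\frac12$,
\begin{equation}\label{eq:n}
\gamma^n\ge\tfrac14,\qquad1-\gamma^n\ge\tfrac12n(1-\gamma),\qquad\tfrac12\le n\big(1-\min\{\beta,\gamma\}\big)\le1 .
\end{equation}
Write $X=X_\gamma=\gamma^nQ$ and $Y=Y_\gamma=(1-\gamma^n)W$, where $W$ is a mixture of the $Q_k$.

For distributions $\sigma,\sigma'$ on cells, let $\chi(\sigma,\sigma')=\sum_z\sigma(z)^2/\sigma'(z)$. This quantity is multiplicative over independent coordinates and convex in each argument. For the two laws of a single bit, in either order, it equals $1+4t^2/(1-t^2)\le\exp(6t^2)$. Hence
\begin{equation}\label{eq:chi}
\max\{\chi(Q,W),\,\chi(W,Q)\}\le\exp(6nt^2).
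\end{equation}
Let $G(a,b)=ab/(a+b)$, which is symmetric and increasing in $a,b>0$. By Jensen's inequality,
\begin{equation}\label{eq:overlap}
\sum_zG(a\sigma,b\sigma')=\sum_z\frac{a\sigma}{1+a\sigma/(b\sigma')}\ge G\Big(a,\frac b{\chi(\sigma,\sigma')}\Big).
\end{equation}

\paragraph{Case $\beta<\gamma$.} Let $r=\frac{\gamma(1-\beta)}{\beta(1-\gamma)}>1$ and $t=\frac13\sqrt{1-\beta}$. By \eqref{eq:odds}, $h_\beta\le X/(X+rY)$. So \eqref{eq:exact} gives
\[
\Bavg\ge t\,(1-1/r)\sum_zG(X,rY).
\]
By \eqref{eq:n}, $r(1-\gamma^n)\ge\frac12n(1-\beta)\ge\frac14$. By \eqref{eq:chi}, $\chi(Q,W)\le\exp(2/3)<2$. Thus \eqref{eq:overlap} bounds the sum below by $G(\frac14,\frac18)=\frac1{12}$. Since $1-1/r\ge(\gamma-\beta)/(1-\beta)$,
\[
\Bavg\ge\frac{\gamma-\beta}{36\sqrt{1-\beta}} .
\]
If $\beta<\frac14$, this is at least $\frac1{144}$. If $\beta\ge\frac14$, it is at least $\frac1{72}\sqrt{\kl(\gamma\|\beta)}$, because $\kl(\gamma\|\beta)\le\frac{(\gamma-\beta)^2}{\beta(1-\beta)}$.

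\paragraph{Case $\beta>\gamma$.} Let $r=\frac{\beta(1-\gamma)}{\gamma(1-\beta)}>1$, $\ell=1+\log r$ and $t=\frac13\min\{1,\sqrt{(1-\gamma)\ell}\}$. By \eqref{eq:odds}, $h_\beta\ge rX/(rX+Y)$. So \eqref{eq:exact} gives
\[
\Bavg\ge t\,(1-1/r)\sum_zG(Y,rX).
\]
Now $1-\gamma^n\ge\frac14$ and $\chi(W,Q)\le\exp(2\ell/3)\le2r$, so the sum is again at least $\frac1{12}$.

If $(1-\gamma)\ell\ge1$, then $\ell\ge2$ and $1-1/r\ge\frac12$, so $\Bavg\ge\frac1{72}$. Otherwise, we use $\beta-\gamma\le(1-\gamma)(1-1/r)$ and $\log r\le(1-1/r)\ell$ to get
\[
\kl(\gamma\|\beta)\le\kl(\gamma\|\beta)+\kl(\beta\|\gamma)=(\beta-\gamma)\log r\le(1-\gamma)\,\ell\,(1-1/r)^2 .
\]
Hence $\Bavg\ge\frac1{36}\sqrt{\kl(\gamma\|\beta)}$.

For $\beta=\gamma$ there is nothing to prove. In all cases, therefore, $\Bavg\ge\frac1{144}\min\{1,\sqrt{\kl(\gamma\|\beta)}\}$.

\paragraph{Root-mean-square error.} Take $p=q=\frac12$ and any $n$. Then $\Pi V=\frac12$, and \eqref{eq:xi} gives $\xi=\sum_{k<n}\gamma^k(\frac12-b_{n-k})$. So $\norm\xi_d^2\to1/(4(1-\gamma^2))$ as $n\to\infty$, and $\Brms\ge\sqrt{(1-\gamma)/8}$. Together with $\Brms\ge\Bavg$, this gives
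\[
\Brms\ge\tfrac1{204}\min\big\{1,\sqrt{\kl(\gamma\|\beta)+1-\gamma}\big\}.
\]

\section{Mismatch of the Extremal Pair}\label{app:pair}
\begin{Lemma}\label{lem:pair}
Let $t\in(0,1)$, and let $p$ and $q=p+t$ attain $L(t)$. Then $0<p<q<1$, and
\[
\alpha:=\frac{q^2}p+\frac{(1-q)^2}{1-p}<\exp\big(2\,\kl(q\|p)\big).
\]
\end{Lemma}
\begin{proof}
The function $p\mapsto\kl(p+t\|p)$ tends to $\infty$ as $p\to0$, and its derivative tends to $+\infty$ as $p\to1-t$. So the minimizer is interior. Put $\rho_1=q/p>1$ and $\rho_0=(1-q)/(1-p)<1$. The first-order condition is
\[
\rho_1-\log\rho_1=\rho_0-\log\rho_0=:c .
\]
Let $\rho$ equal $\rho_1$ with probability $p$ and $\rho_0$ otherwise. Then $\mathbb E\rho=1$, $\mathbb E\rho^2=\alpha$, and $\kl(q\|p)=\mathbb E[\rho(\rho-c)]=\alpha-c$. Put $y=\rho_0\rho_1$. From $(\rho-\rho_0)(\rho-\rho_1)=0$ we get $\alpha+y=\rho_0+\rho_1$. Thus $2c=\alpha+y-\log y$, and the claim is equivalent to
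\[
\log\alpha-\log y<\alpha-y .
\]
The logarithmic mean of $\rho_0$ and $\rho_1$ is 1. Their geometric mean is smaller, so $y<1\le\alpha$. Also $y>\rho_0$. Hence the pair $(\alpha,y)$ has the same sum as $(\rho_1,\rho_0)$ and a smaller positive difference. For $a>b>0$ with a fixed sum, the ratio
\[
\frac{\log a-\log b}{a-b}=\frac2{a+b}\cdot\frac{\operatorname{artanh}u}u,\qquad u=\frac{a-b}{a+b},
\]
is strictly increasing in $u$. It equals 1 at $(\rho_1,\rho_0)$, so it is less than 1 at $(\alpha,y)$.
\end{proof}

\section{Lower Bound in Theorem \ref{thm:lambda}}\label{app:lambda}
We slow the delay line down by a factor $N=\lceil1/(1-\lambda)\rceil$. Add a counter $i\in\{1,\dots,N\}$ to both the state and the cell. When $i>1$, the only available action decreases $i$ and keeps the bits. When $i=1$, the bits shift as in Example~\ref{ex:delay} and the counter returns to $N$. Keep $V=b_n$, and choose $p<q$ with $\kl(q\|p)<N\log\frac1\beta$.

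The matrix $K=P^{\lambda,\gamma}$ preserves functions that are constant on cells. Hence
\[
\xi=(\Pi-I)(V-KV)+K\xi .
\]
On states with counter $i$, the function $P^jV$ equals $V$ for $j<i$ and is constant on cells for $j\ge i$. On these states, therefore,
\[
(\Pi-I)(V-KV)=\Big(1-\sum_{1\le j<i}w_j(\gamma)\Big)(\Pi V-V),
\]
and the coefficient tends to $\lambda^{i-1}$ as $\gamma\to1$.

Under each $dP^k$ the counter is uniform. Given the counter, the bits are independent, with mean $q$ on an initial segment and mean $p$ after it. This segment can include $b_n$ only if $k>N(n-1)$. The series for $m_\beta$ then gives $\Pi V=p+(q-p)h(i,z)$, where
\[
0\le h(i,z)\le\min\Big\{1,\ \frac{\beta^{N(n-1)}}{1-\beta}\,\frac{Q(z)}{Q_0(z)}\Big\}.
\]
For $k\ge Nn$, the distribution $dP^k$ no longer depends on $k$ and all its bits have mean $q$. So $m_\gamma$ converges to this distribution as $\gamma\to1$. Since $w_0(\gamma)\,d\xi=m_\gamma(\Pi-I)(V-KV)$,
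\[
\lim_{\gamma\to1}\frac{|d\xi|}{\omega H}=(q-p)\,\frac{1-\lambda}N\sum_{i=1}^N\lambda^{i-1}\sum_zQ(z)\big(1-h(i,z)\big).
\]
As $n\to\infty$, the law of large numbers gives $h\to0$ in $Q$-probability. The right side then tends to $(q-p)(1-\lambda^N)/N$. We may take $q-p$ arbitrarily close to $\tau(N\log\frac1\beta)$, which is at least $U/(1-\lambda)$. Finally, $\lambda^N\le\exp(-1)$ and $N(1-\lambda)\le2$. The lower limit is therefore at least $\frac12(1-\exp(-1))\,U>0.3\,U$.

\end{document}
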